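# PSEUDO-MONOTONICITY VERSUS THE MINTY CONDITION FOR LIPSCHITZ EQUILIBRIUM PROBLEMS WITH A POSITIVE FRACTION OF ARBITRARY ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study equilibrium problems in which a positive fraction of the evaluations return arbitrary values at unknown times. First we consider a solvable pseudo-monotone problem in a uniformly convex Banach space, whose bifunction is convex in the second variable and has a Lipschitz derivative on the diagonal, with known bounds. We give an algorithm that converges strongly whenever the errors have upper density below $1/2$. Its residual after $N$ evaluations is $O(N^{-1/q^2})$, where $q$ depends only on the space and equals $2$ in a Hilbert space. Then we replace pseudo-monotonicity by the Minty condition. For every positive fraction of errors, deterministic methods in $\ell^2$ now need $\exp(\varepsilon^{-c})$ evaluations in the worst case to reach a small residual $\varepsilon$, where $c>0$ depends on the fraction. The same holds for quasi-equilibrium problems with a Lipschitz quasi-nonexpansive constraint mapping.

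**Keywords.** Computational errors; Gap function; Minty condition; Oracle complexity; Pseudo-monotone bifunction; Quasi-equilibrium problem.

**2020 Mathematics Subject Classification.** 90C33, 65K15, 47J25, 68Q17.

## 1. INTRODUCTION

Consider a nonempty closed convex set $C$ in a real Banach space $E$, a bifunction $f:C\times C\to\mathbb R$, and a mapping $K:C\to2^C$. A solution of the quasi-equilibrium problem QEP$(f,K)$ is a point $x^*\in K(x^*)$ with
$$f(x^*,y)\ge0,\qquad\forall y\in K(x^*).$$
For $K\equiv C$ this is the equilibrium problem EP$(f,C)$, whose solution set we denote by $S(f,C)$. The *Minty condition* requires a point $x^*\in C$ with
$$f(y,x^*)\le0,\qquad\forall y\in C.\tag{1.1}$$

If $f$ is pseudo-monotone, then every solution of EP$(f,C)$ satisfies (1.1). Convergence proofs for proximal and extragradient methods typically use pseudo-monotonicity through this consequence (see, e.g., [11]). For this reason many results are stated under (1.1) alone [5, 19], and the standard residual estimate $O(N^{-1/2})$ for Lipschitz variational inequalities is the same for both classes [4].

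Djafari Rouhani and Mohebbi [6] approximate a point of $\operatorname{Fix}(K)\cap S(f,C)$ when $f$ is pseudo-monotone and $K$ is quasi $\phi$-nonexpansive. The latter hypothesis is the analogue of (1.1) for $K$. Errors enter their algorithm through the step
$$w^k=J^{-1}\big(\alpha_kJu^k+(1-\alpha_k)(\beta_kJz^k+(1-\beta_k)Je^k)\big),\tag{1.2}$$
where $J$ is the duality mapping, $\{e^k\}$ is any bounded sequence, $\alpha_k\to0$ and $1-\beta_k=o(\alpha_k)$. Other standard results also require all errors to be small: summable [17], vanishing [2], or below a fixed tolerance [22].

Taking $\beta_k\in\{0,1\}$ in (1.2) suggests a different question. Suppose that a computed value is sometimes replaced by an arbitrary one, and that this happens in a positive fraction of the steps. Can a solution still be approximated efficiently? Repeating each evaluation and taking a majority works, but the repetitions must grow geometrically, and $N$ evaluations then yield only about $\log N$ reliable steps. We show that the answer separates the two kinds of hypotheses above.

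* **Pseudo-monotone problems have a polynomial rate** (Theorem 3.1). Suppose that $E$ is uniformly convex, EP$(f,C)$ is solvable, and $f$ is pseudo-monotone, convex in the second variable, and has a Lipschitz diagonal derivative with known bounds. If the errors have upper density below $1/2$, then our algorithm converges strongly, with residual $O(N^{-1/q^2})$. It needs neither the density of the errors nor any weak continuity of $f$. The threshold $1/2$ is optimal.
* **The Minty condition gives no polynomial rate** (Theorem 4.1). In $\ell^2$, for every positive fraction of errors, no deterministic method guarantees a residual below a fixed negative power of $\log N$ for all Lipschitz problems satisfying (1.1). The same is true under the hypotheses of [6], even if $f=0$ and $K$ is single-valued and Lipschitz (Corollary 5.2).

We know of no earlier separation of this size between pseudo-monotonicity and the Minty condition. The reason for it is the following. Condition (1.1) makes the distance to an unknown point decrease, and an algorithm cannot check this. We prove that pseudo-monotonicity provides a Lyapunov function that can be computed from one evaluation. Our positive result concerns EP$(f,C)$ and uses derivatives rather than the resolvents of [6]. We do not claim that its exponent is optimal.

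Our error model comes from searching with lies [1, 15]. Stoyanov and Webster [20] treated random faults of large size in the classical fixed point iteration by rejecting suspicious steps, and Paes Leme, Podimata and Schneider [14] studied convex optimization with corrupted feedback. We use the pairwise cancellation of Boyer and Moore [3], with backtracking as in [7]. Our descent step derives from the gap function methods of Fukushima [8] and Zhu and Marcotte [23] for monotone operators. The lower bound starts from the hidden path constructions for Brouwer fixed points in [10, 18], which are related to the construction in [13]. Gao, Roghani, Rubinstein and Saberi [9] proved related hardness results for Sperner colourings with few colours. Here we need Lipschitz constants that are polynomial in the dimension.

Section 2 contains the assumptions and the error model. The algorithm is analysed in Section 3, and the lower bound is proved in Section 4. Section 5 applies both results to quasi-equilibrium problems.

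## 2. PRELIMINARIES

Throughout Sections 2 and 3, $E$ is uniformly convex. We write $\langle x,\xi\rangle$ for the value of $\xi\in E^*$ at $x\in E$, and we consider the following conditions.

**A1:** $f(x,x)=0$ and $f(x,\cdot)$ is convex, for every $x\in C$.

**A2:** There is a Lipschitz mapping $F:C\to E^*$ such that $\lim_{s\downarrow0}s^{-1}f(x,x+s(y-x))=\langle y-x,Fx\rangle$ for all $x,y\in C$.

**A3:** $f$ is pseudo-monotone, that is, $f(x,y)\ge0$ implies $f(y,x)\le0$.

Conditions A1 and A2 give $f(x,y)\ge\langle y-x,Fx\rangle$, and they show that $x\in S(f,C)$ if and only if $\langle y-x,Fx\rangle\ge0$ for all $y\in C$. Together with A3, they give
$$\langle y-x,Fx\rangle\ge0\quad\Longrightarrow\quad\langle y-x,Fy\rangle\ge0.\tag{2.1}$$
By (2.1) and the continuity of $F$ on segments,
$$S(f,C)=\{x\in C:\langle y-x,Fy\rangle\ge0\ \ \forall y\in C\}.\tag{2.2}$$
In particular, $S(f,C)$ is closed and convex.

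Fix $q\ge2$, a point $x^0\in C$, and a continuous function $h:C\to[0,\infty)$ such that $h(x^0)=0$ and
$$h((1-s)x+sy)\le(1-s)h(x)+sh(y)-s(1-s)\|x-y\|^q\tag{2.3}$$
for all $x,y\in C$ and $s\in[0,1]$. Put $q'=q/(q-1)$.

Such data always exist. By Pisier's theorem [16], $E$ has an equivalent norm whose modulus of convexity is of power type $q$ for some $q\geq2$. By [21], a multiple of the $q$-th power of such a norm satisfies (2.3). In $L^p$ one can take $q=\max\{2,p\}$, and in a Hilbert space one can take $h=\|\cdot-x^0\|^2$. If $E$ is smooth and $2$-uniformly convex, one can take a multiple of $\phi(\cdot,u)-\min_C\phi(\cdot,u)$, where $\phi(x,u)=\|x\|^2-2\langle x,Ju\rangle+\|u\|^2$. The minimizer of $h$ on $S(f,C)$ is then the generalized projection of $u$, as in [6].

For $\xi\in E^*$, let $b(\xi)$ be the unique minimizer of $h+\langle\cdot,\xi\rangle$ on $C$. The regularized gap function is
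$$g(x,\xi)=\max_{v\in C}\{\langle x-v,\xi\rangle+h(x)-h(v)\},\qquad x\in C.$$

**Lemma 2.1.** *Let $x,v\in C$, $\xi,\zeta\in E^*$, $s\in[0,1]$ and $b=b(\xi)$. Then:*

(i) $\langle x-v,\xi\rangle+h(x)-h(v)\le g(x,\xi)-\|v-b\|^q$. *In particular,* $\|x-b\|^q\le g(x,\xi)$.

(ii) $0\le g(x,\xi+\zeta)-g(x,\xi)-\langle x-b,\zeta\rangle\le\|\zeta\|^{q'}$.

(iii) $g((1-s)x+sb,\xi)\le(1-s)g(x,\xi)$.

*Proof.* For (i), compare the values of $h+\langle\cdot,\xi\rangle$ at $b$ and at $(1-s)b+sv$, use (2.3), and let $s\downarrow0$. The first inequality in (ii) follows by taking $v=b$ in the definition of $g(x,\xi+\zeta)$. By (i), the middle expression in (ii) is at most $\sup_v\{\|v-b\|\|\zeta\|-\|v-b\|^q\}\le\|\zeta\|^{q'}$. Finally, (iii) holds because $g(\cdot,\xi)$ is convex and vanishes at $b$. □

**Definition 2.2.** A point $x\in C$ is an *$\varepsilon$-solution* if $g(x,Fx/\varepsilon)\le3$. Such a point satisfies
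$$f(x,v)\ge\langle v-x,Fx\rangle\ge-\varepsilon(3+h(v)),\qquad\forall v\in C.\tag{2.4}$$

**Definition 2.3.** A *call* at $x\in C$ returns an element of $E^*$. The answer is an *error* if it differs from $Fx$. We write $m(N)$ for the number of errors among the first $N$ calls.

The times and values of the errors are unknown to the method and may be chosen by an adversary. The method's memory is assumed to be reliable.

## 3. STRONG CONVERGENCE

Assume that A1–A3 hold and $S(f,C)\ne\emptyset$. Let $x^*$ be the minimizer of $h$ on $S(f,C)$. We assume that bounds for the Lipschitz constant of $F$ and for $\|Fx^0\|$ are known. After dividing $f$ by a constant, we have
$$\|Fx-Fy\|\le\|x-y\|,\qquad\|Fx^0\|\le1.\tag{3.1}$$

Given $\varepsilon\in(0,1]$, put
$$\delta=\frac{\varepsilon}{48},\qquad\gamma=\delta^q,\qquad t=\gamma^{q-1},\qquad\omega=\gamma\Big(1+\log\frac8{\varepsilon\gamma}\Big).$$
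Then $t\le\delta$ and $\omega\le(q+1)\delta^q\log(1/\delta)\le3\delta\le\varepsilon$. For $x\in C$, define
$$\Gamma(x)=\min_{\gamma/8\le\lambda\le1/\varepsilon}\{g(x,\lambda Fx)-\gamma\log(\varepsilon\lambda)\}.\tag{3.2}$$
The expression in braces is strictly convex in $\lambda$, and the term $-\gamma\log(\varepsilon\lambda)$ lies in $[0,\omega-\gamma]$. Let $\lambda(x)$ be the minimizer, and put
$$Ux=(1-t)x+t\,b(\lambda(x)Fx),\qquad\Phi(x)=h(x)-2\Gamma(x).$$
The function $\Phi$ will be our Lyapunov function.

The *correct report* at $x$ consists of the number $\Gamma(x)$, the successor $Ux$, and a flag that is raised exactly when $x$ is an $\varepsilon$-solution. It is determined by $x$ and $Fx$. After each call we compute a report, using the answer in place of $Fx$. A point together with its report is a *record*. A record is *correct* if its report is correct, and *wrong* otherwise.

**Algorithm 1** (fixed accuracy).

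1. *Initialization:* Take $\varepsilon\in(0,1]$ and an empty list of records.

2. *Iterative step:* Let $\ell$ be the length of the list.

   (a) If the last record is flagged, call again at its point. Accept the new record if it is identical to the last one.

   (b) Otherwise, let $x=x^0$ if $\ell=0$, and let $x$ be the successor named in the last record if $\ell\ge1$. Call at $x$. Accept the new record if its reported number $\widetilde\Gamma$ satisfies
$$\widetilde\Gamma\le\omega,\qquad h(x)-2\widetilde\Gamma\ge\tfrac12\ell\gamma^q-2.\tag{3.3}$$

   If the new record is accepted, append it. If not, discard it and also delete the last record of the list, if there is one.

The list always consists of $k\ge0$ unflagged records followed by $c\ge0$ identical flagged records.

**Algorithm 2.**

1. *Initialization:* Put $N_0=0$.

2. *Stage $j\ge1$:* Run Algorithm 1 with $\varepsilon_j=(N_{j-1}+1)^{-1/q^2}$ until $c>N_{j-1}+k$. Let $z^j$ be the point of the last record, and let $N_j$ be the total number of calls in stages $1,\dots,j$.

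The output after $N$ calls is $y^N=z^j$, where $N_j\le N<N_{j+1}$ and $z^0=x^0$.

We state the main theorem now and prove it after three lemmas.

**Theorem 3.1.** *Let $E$ be uniformly convex, let $f$ satisfy A1–A3 and (3.1), and let $S(f,C)\neq\emptyset$. Put $n_\varepsilon=2(h(x^*)+2)(48/\varepsilon)^{q^2}$.*

(i) *If $N>n_\varepsilon+1+2m(N)$, then after $N$ calls the last record of Algorithm 1 is correct and its point is an $\varepsilon$-solution.*

(ii) *If $\limsup_{N\to\infty}m(N)/N<1/2$, then every stage of Algorithm 2 ends, and $\{y^N\}$ converges strongly to $x^*$. Moreover, there is a constant $M$ such that, for all large $N$,*
$$f(y^N,v)\ge-MN^{-1/q^2}(3+h(v)),\qquad\forall v\in C.\tag{3.4}$$

**Lemma 3.2.** *We have $\Gamma(x^0)\le\omega$, and $\Phi(x)\le h(x)-\Gamma(x)\le h(x^*)$ for all $x\in C$.*

*Proof.* Since $b(0)=x^0$, Lemma 2.1(ii) gives $g(x^0,\frac\gamma8Fx^0)\le\gamma$. Hence $\Gamma(x^0)\le\omega$. Next, $\Gamma(x)\ge g(x,\lambda(x)Fx)\ge0$. Taking $v=x^*$ in the definition of $g$ and using (2.2), we also get $g(x,\lambda(x)Fx)\ge h(x)-h(x^*)$. □

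A differentiable pseudo-monotone operator has a positive semidefinite derivative in the directions annihilated by $Fx$ (see [12]). The logarithm in (3.2) keeps $Ux-x$ close to those directions while still forcing progress. The next lemma makes this precise without assuming that $F$ is differentiable.

**Lemma 3.3.** *Suppose that $\Gamma(x)\le\omega$ and that $x$ is not an $\varepsilon$-solution. Then*
$$\Gamma(Ux)\le\omega,\qquad\Phi(Ux)\ge\Phi(x)+\tfrac12\gamma^q.$$

*Proof.* Write
$$a=Fx,\quad\lambda=\lambda(x),\quad b=b(\lambda a),\quad d=b-x,\quad\sigma=-\langle d,a\rangle,\quad\rho=g(x,\lambda a),$$
and let $x'=Ux=x+td$ and $a'=Fx'$. We have $\|d\|^q\le\rho\le1$ and $\|a'-a\|\le t\|d\|$. We will use the inequality
$$\delta^{q-s}\|d\|^s\le\gamma+\rho,\qquad0\le s\le q.\tag{3.5}$$

*Step 1: A feasible descent direction.* Since $x$ is not an $\varepsilon$-solution, there is $v\in C$ such that $\tau=\langle x-v,a\rangle$ satisfies $\tau/\varepsilon+h(x)-h(v)>3$. By Lemma 2.1(i), $\lambda\tau+h(x)-h(v)\le1-\|v-b\|^q$. Subtracting, we get
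$$(1/\varepsilon-\lambda)\tau>2+\|v-b\|^q\ge\max\{2,\|v-x\|\}.$$
Therefore
$$\lambda<1/\varepsilon,\qquad\tau\ge\varepsilon\max\{2,\|v-x\|\}.\tag{3.6}$$
By Lemma 2.1(ii), the function minimized in (3.2) has derivative $\sigma-\gamma/\lambda$ at $\lambda$. Hence
$$\lambda\sigma\ge\gamma,\quad\text{with equality if }\lambda>\gamma/8.\tag{3.7}$$

*Step 2: We prove that*
$$-\lambda\langle d,a'-a\rangle\le\tfrac t8(\gamma+\rho).\tag{3.8}$$
If $\lambda=\gamma/8$, the left side is at most $\gamma t\|d\|^2/8$, and (3.8) follows. Otherwise $\sigma=\gamma/\lambda\in(0,8)$. Put $e=(\sigma/\tau)(v-x)$. Then $\langle e,a\rangle=-\sigma$, and $\|e\|\le\sigma/\varepsilon$ by (3.6). We claim that
$$-\langle d,a'-a\rangle\le6t\|d\|\|e\|.\tag{3.9}$$

If $\|d\|\le2\|e\|$, this follows from $\|a'-a\|\le t\|d\|$. Suppose that $\|d\|>2\|e\|$, and put
$$\eta=\frac{4t\|d\|\|e\|}{\sigma},\qquad z=x+t(1+\eta)e,\qquad w=d-(1+\eta)e.$$
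We have $\eta\le4t/\varepsilon\le1$ and $t(1+\eta)\sigma/\tau\le8t/\varepsilon\le1$, so $z\in[x,v]\subset C$. Also $x'-z=tw$, $\|w\|\le2\|d\|$ and $\langle w,a\rangle=\eta\sigma$. Consequently,
$$\langle w,Fz\rangle\ge\eta\sigma-\|w\|\|z-x\|\ge\eta\sigma-4t\|d\|\|e\|=0.$$
Applying (2.1) to $z$ and $x'$, we obtain $\langle w,a'\rangle\ge0$. Thus
$$\langle d,a'-a\rangle=\langle w,a'-a\rangle+(1+\eta)\langle e,a'-a\rangle\ge-\eta\sigma-2t\|d\|\|e\|,$$
which is (3.9).

By (3.9), the left side of (3.8) is at most $6t\gamma\|d\|/\varepsilon=\frac t8\delta^{q-1}\|d\|$. Now (3.8) follows from (3.5).

*Step 3: Conclusion.* Since $t^{q'-1}=\gamma$ and $q'\le q$, inequality (3.5) gives
$$\|\lambda(a'-a)\|^{q'}\le(t\|d\|/\varepsilon)^{q'}=48^{-q'}t\,\delta^{q-q'}\|d\|^{q'}\le\tfrac t8(\gamma+\rho).$$
As $x'-b=-(1-t)d$, Lemma 2.1(ii) and (3.8) yield
$$g(x',\lambda a')\le g(x',\lambda a)+\tfrac t4(\gamma+\rho).$$
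Put $D=\rho-g(x',\lambda a)$. By Lemma 2.1(iii), $D\ge t\rho$. Using $\lambda$ as a competitor in the definition of $\Gamma(x')$, we get
$$\Gamma(x')\le\Gamma(x)-D+\tfrac t4(\gamma+\rho)\le\Gamma(x)+\tfrac t4(\gamma-3\rho).\tag{3.10}$$
If $\rho\ge\gamma/3$, then $\Gamma(x')\le\Gamma(x)\le\omega$. If $\rho<\gamma/3$, then $\Gamma(x)\le\rho+\omega-\gamma$, and (3.10) again gives $\Gamma(x')\le\omega$.

Finally, the definition of $g$ gives $h(x')=h(x)-D+t\lambda\sigma$. By (3.7) and (3.10),
$$\Phi(x')-\Phi(x)\ge D+t\lambda\sigma-\tfrac t2(\gamma+\rho)\ge\tfrac t2(\gamma+\rho)\ge\tfrac12\gamma^q.\qquad\square$$

The *excess* of a collection of records is the number of correct ones minus the number of wrong ones.

**Lemma 3.4.** *At every step of Algorithm 1:*

(i) *the excess of the list is at least the excess of all records produced so far;*

(ii) *a correct record accepted under rule (b) has at most $n_\varepsilon$ records before it in the list.*

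*Proof.* For (i), it suffices to show that a correct new record is accepted whenever the list is empty or its last record is correct. Then every discarded record or pair has excess at most zero.

If the list is empty, the new record is accepted by Lemma 3.2, since $\omega\le1$. If the last record is correct and flagged, the two records are identical. If the last record is correct and unflagged, then it passed (3.3) with $\ell-1$ in place of $\ell$, and its point is not an $\varepsilon$-solution. By Lemma 3.3, the new record passes (3.3).

For (ii), Lemma 3.2 and (3.3) give $\frac12\ell\gamma^q-2\le h(x^*)$, that is, $\ell\le n_\varepsilon$. □

**Proof of Theorem 3.1.** (i) By Lemma 3.4, the list contains more than $n_\varepsilon+1$ correct records, and at most $n_\varepsilon+1$ of them are unflagged. Hence it contains a correct flagged record, and the last record is identical to it.

(ii) Let $B(N)$ be the excess of the first $N$ records produced by Algorithm 2. Since $B(N)\ge N-2m(N)$, there is $\beta>0$ such that $B(N)\ge\beta N$ for all large $N$.

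Consider a time $N$ in stage $j$. If the list has a correct flagged record, then $k\le n_{\varepsilon_j}$ by Lemma 3.4(ii), and $c\le N_{j-1}+k+1$ by the stopping rule. Otherwise the list has at most $n_{\varepsilon_j}+1$ correct records. In both cases, Lemma 3.4(i) gives
$$B(N)\le2N_{j-1}+2n_{\varepsilon_j}+1.$$
Since $B(N)\to\infty$, the stage ends. Moreover, $n_{\varepsilon_j}$ is a constant multiple of $N_{j-1}+1$. Hence $N_j+1\le M_1(N_{j-1}+1)$ for some constant $M_1$ and all $j$.

If the flagged records at the end of stage $j$ are wrong, then $B(N_j)\le N_{j-1}+k-c<0$. This is impossible for large $j$. So, for large $j$, these records are correct and $z^j$ is an $\varepsilon_j$-solution. For $N_j\le N<N_{j+1}$ we have $N\le M_1^2\varepsilon_j^{-q^2}$, and (3.4) follows from (2.4).

It remains to prove strong convergence. For large $j$, the first flagged record of the final list is correct and passed (3.3). By Lemma 3.2 and $\omega\le\varepsilon_j$, there is a positive multiple $\xi_j$ of $Fz^j$ such that
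$$g(z^j,\xi_j)\le\varepsilon_j,\qquad h(z^j)\le h(x^*)+\varepsilon_j.\tag{3.11}$$
Take two large indices $i$ and $j$. By (2.1), after exchanging them if necessary, $\langle z^j-z^i,Fz^j\rangle\ge0$. Lemma 2.1(i) then gives
$$\|z^i-b(\xi_j)\|^q\le\varepsilon_j+h(z^i)-h(z^j),\qquad\|z^j-b(\xi_j)\|^q\le\varepsilon_j.$$
Therefore
$$\|z^i-z^j\|\le2\big(\varepsilon_i+\varepsilon_j+|h(z^i)-h(z^j)|\big)^{1/q}.$$
Since $\{h(z^j)\}$ is bounded and $\varepsilon_j\to0$, every subsequence of $\{z^j\}$ has a Cauchy subsequence. Its limit $z$ belongs to $S(f,C)$ by (2.4) and the continuity of $F$, and $h(z)\le h(x^*)$ by (3.11). Thus $z=x^*$. It follows that $z^j\to x^*$, and so $y^N\to x^*$. □

**Remark 3.5.** The threshold $1/2$ is optimal. Let $C=E=\mathbb R$, and answer the calls alternately according to $Fx=x-1$ and $Fx=x+1$. For either problem $m(N)\le(N+1)/2$, and no sequence converges to both solutions.

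**Remark 3.6.** The proof uses nothing about a wrong report except that its successor lies in $C$. Failures in solving the auxiliary minimization problems may therefore be counted among the $m(N)$ errors as well.

## 4. A LOWER BOUND UNDER THE MINTY CONDITION

In this section $C=H$ is a real Hilbert space and $f(x,y)=\langle y-x,Fx\rangle$. A *deterministic method* chooses each call, and its final output $\hat x$, as an arbitrary function of the preceding answers.

**Theorem 4.1.** *For every $r\in(0,1/2)$ there is $\kappa>0$ with the following property. Let $N\ge3$, $\mu=(\log N)^{-\kappa}$ and $\dim H\ge\kappa(\log N)^2$. For every deterministic method that makes $N$ calls, there are a $1$-Lipschitz mapping $F:H\to H$, a point $x^*$ with $\|x^*\|\le1$, and answers with $m(i)\le ri$ for all $i\le N$, such that*
$$\langle x-x^*,Fx\rangle\ge\mu\|x-x^*\|^2,\qquad\forall x\in H,\tag{4.1}$$
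*and $\|\hat x-x^*\|\ge1/2$. In particular, $\|F\hat x\|\ge\mu/2$.*

Inequality (4.1) is a strong form of (1.1). By continuity it implies $Fx^*=0$, and $x^*$ is the only solution.

We will give answers that are Lipschitz on the called points, and each of which is compatible with most members of a finite set of candidate solutions. The solution is chosen afterwards. In the lemmas below $N\ge3$ is fixed, $\mathbb R^n$ has the Euclidean norm, and $s_+=\max\{s,0\}$.

**Definition 4.2.** An *$L$-Lipschitz rule* from $X$ to $Y$ receives points $x^1,\dots,x^N\in X$ one at a time. It returns $y^i\in Y$, depending only on $x^1,\dots,x^i$, in such a way that $\|y^i-y^j\|\le L\|x^i-x^j\|$ for all $i,j$.

Rules can be composed with each other and with Lipschitz mappings, and the constants multiply. The first lemma is a form of Rubinstein's lower bound for Brouwer fixed points [18]. We include a short proof.

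**Lemma 4.3.** *There are absolute constants $C_0$ and $L_0$ such that, for $n\ge C_0\log N$, there is an $L_0$-Lipschitz rule from $[-1,1]^n$ to itself with $\|y^i-x^i\|\ge\sqrt n/100$ for all $i$.*

*Proof.* In this proof, let $\delta=1/100$, $(x,y)=\langle x,y\rangle/n$ and $|x|=(x,x)^{1/2}$. If $x\in[-1,1]^n$ and $c$ is uniform in $\{-1,1\}^n$, then $|(x,c)|>\delta$ has probability at most $2e^{-\delta^2n/2}$, by Hoeffding's inequality. So, if $C_0$ is large, for any $4N$ points $x$ of the cube there is a sign vector $c$ with $|(x,c)|\le\delta$ for all of them.

Start with any sign vector $c_0$. On receiving $x^i$, choose sign vectors $c_{3i-2},c_{3i-1},c_{3i}$ in turn, each having this property with respect to $x^1,\dots,x^i$ and all earlier $c_j$. Let $\pi:[0,3N]\to[-1,1]^n$ be the piecewise linear path with $\pi(j)=c_j$, and put $\pi(s)=c_0$ for $s<0$. Let $d(x)$ be the minimum of $3\delta$ and the $|\cdot|$-distance from $x$ to the path.

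Suppose that $|x-\pi(k+s)|\le4\delta$, where $0\le k<3N$ is an integer and $s\in[0,1]$. Then $(x,c_j)$ is within $5\delta$ of $1-s$ for $j=k$, of $s$ for $j=k+1$, and of $0$ for all other $j$. With $\nu_j=((x,c_j)-5\delta)_+$, we may therefore define
$$\theta(x)=\frac{\sum_jj\nu_j}{\sum_j\nu_j}=k+\frac{\nu_{k+1}}{\nu_k+\nu_{k+1}},\qquad\text{where }\nu_k+\nu_{k+1}\ge\tfrac45.\tag{4.2}$$

Let $\alpha$ equal $2$ on $[0,\delta]$ and $-2$ on $[2\delta,3\delta]$. Let $\beta$ equal $1$ on $[0,2\delta]$ and $0$ at $3\delta$. Extend both functions to $[0,3\delta]$ by linear interpolation. For an input $x$, return $y=c_0$ if $d(x)=3\delta$, and otherwise return
$$y=c_0+\beta(d(x))\big[\pi\big(\theta(x)+\alpha(d(x))\big)-c_0\big].\tag{4.3}$$

*This defines a rule.* For $j\ge3i-2$ we have $|(x^i,c_j)|\le\delta$. Hence $x^i$ is not within $4\delta$ of $\pi([3i-2,3N])$, and $\theta(x^i)\le3i-3$ whenever it is defined. So $y^i$ depends only on $x^i$ and $c_0,\dots,c_{3i}$.

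*The rule is Lipschitz.* As the outputs are bounded, it suffices to consider inputs $x,x'$ with $|x-x'|\le\delta$ and $d(x)<3\delta$. Both lie within $4\delta$ of the same point of the path. Hence (4.2) holds for both with the same $k$, and (4.3) gives $|y-y'|\le L_0|x-x'|$ with an absolute constant.

*We have $|y-x|\ge\delta$.* This is clear if $d(x)\ge\delta$ and $y$ lies on the path. Two cases remain:

* $d(x)<\delta$ and $y=\pi(\theta(x)+2)$;
* $2\delta<d(x)<3\delta$, $\theta(x)>2$ and $y\in[c_0,\pi(\theta(x)-2)]$.

Choose $j\in\{k,k+1\}$ with the larger value of $(x,c_j)$. Then $(x,c_j)\ge\frac12-5\delta$ and $|\theta(x)-j|\le\frac12$. In both cases $y$ is a convex combination of vertices other than $c_j$, so $(y,c_j)\le\delta$. Thus $|x-y|\ge\frac12-6\delta\ge\delta$. □

We enlarge $C_0$ so that $C_0\ge10^6$. Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$, and let $e_1,\dots,e_n$ be the standard basis.

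**Lemma 4.4.** *There is an absolute constant $C_1$ such that, for $n\ge C_0\log N$, there is an $n^{C_1}$-Lipschitz rule from $\Delta_n$ to itself whose inputs $x$ and outputs $y$ satisfy*
$$|\operatorname{supp}y|\le(1-10^{-5})n,\qquad y_l>0\ \Longrightarrow\ x_l>\frac1{8n}.$$

*Proof.* Let $P$ denote coordinatewise projection onto $[-1,1]$. Put $\xi_l=4nx_l-2$, and let $\zeta$ be the output of the rule of Lemma 4.3 at $P\xi$. Define
$$a_l=P(200(\xi_l-\zeta_l)),\qquad z_l=a_l+\frac ln,\qquad w_l=\Big(z_l-\max_jz_j+\frac1n\Big)_+,$$
and return $y=w/\sum_lw_l$. Since $\sum_lw_l\ge1/n$, all these operations have Lipschitz constants polynomial in $n$.

Some $x_l$ is at least $1/n$, and for this index $a_l=1$. Hence $w_l=0$ whenever $a_l=-1$. In particular, $w_l=0$ if $x_l\le1/(8n)$. Among the indices with $a_l=1$, only the largest can have $w_l>0$.

The coordinates of $P\xi-\zeta$ have absolute value at most $2$, and $\|P\xi-\zeta\|^2\ge n/10^4$. So at least $n/80000$ of them have absolute value at least $1/200$. For these indices $a_l=\pm1$, because $|\xi_l-\zeta_l|\ge|(P\xi)_l-\zeta_l|$. Therefore $|\operatorname{supp}y|\le n-n/80000+1\le(1-10^{-5})n$. □

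The next lemma iterates this reduction by means of barycentric subdivision.

**Lemma 4.5.** *For $r\in(0,1)$ there is $C_r$ such that, for $n\ge C_0r^{-1}\log N$, there is an $n^{C_r}$-Lipschitz rule from $\Delta_n$ to itself with $\operatorname{supp}y\subset\operatorname{supp}x$ and $|\operatorname{supp}y|\le rn$.*

*Proof.* Let $s$ be an integer with $rn<s\le n$, and consider inputs $x$ with at most $s$ nonzero coordinates. Let $x_{(1)}\ge\dots\ge x_{(n)}$ be the ordered coordinates, and let $x_{(n+1)}=0$. The numbers
$$a_l=l(x_{(l)}-x_{(l+1)}),\qquad1\le l\le s,$$
form a vector $a\in\Delta_s$. It depends on $x$ with a Lipschitz constant polynomial in $n$. Let $b$ be the output at $a$ of the rule of Lemma 4.4 in dimension $s$.

If $b_l>0$, then $x_{(l)}-x_{(l+1)}>1/(8n^2)$. In this case the set $I_l(x)$ of positions of the $l$ largest coordinates is well defined and lies in $\operatorname{supp}x$. Moreover, $I_l(x')=I_l(x)$ whenever $\|x'-x\|\le1/(16n^2)$. Return
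$$y=\sum_{l:\,b_l>0}b_l\,e_{\min I_l(x)}.$$
Then $\operatorname{supp}y\subset\operatorname{supp}x$ and $|\operatorname{supp}y|\le(1-10^{-5})s$.

For two inputs at distance at most $1/(16n^2)$, we have $\|y-y'\|\le\sum_l|b_l-b_l'|$. For all other pairs, $\|y-y'\|\le2\le32n^2\|x-x'\|$. So this rule has a Lipschitz constant polynomial in $n$. Starting from $s=n$, compose at most $\lceil10^5\log(1/r)\rceil$ such rules. □

Let $V=\{z\in\mathbb R^n:\sum_lz_l=0\}$ and $v_j=e_j-\frac1n(1,\dots,1)\in V$. The points $v_j$ are our candidate solutions.

**Lemma 4.6.** *Let $r$ and $n$ be as in Lemma 4.5. After enlarging $C_r$, there is an $n^{C_r}$-Lipschitz rule from $V$ to its unit ball such that each input $z$ and its output $u$ satisfy*
$$\langle z-v_j,u\rangle\ge\frac1{2n}\tag{4.4}$$
*for all but at most $rn$ indices $j$.*

*Proof.* Let $x\in\Delta_n$ be proportional to the vector with coordinates $(z_l-\max_jz_j+\frac1{2n})_+$. Let $y$ be the output at $x$ of the rule of Lemma 4.5, and return $u=\sum_ly_lv_l$. The Lipschitz constant is polynomial in $n$, and $\|u\|\le1$.

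Since $\max_jz_j\ge0$, we have $\langle z,v_l\rangle=z_l\ge-1/(2n)$ for $l\in\operatorname{supp}y$. Also $\langle v_j,v_l\rangle=-1/n$ for $j\ne l$. Hence (4.4) holds for every $j\notin\operatorname{supp}y$. □

**Proof of Theorem 4.1.** Put $n=\lceil2C_0r^{-1}\log N\rceil$ and $M=\lfloor\log_2N\rfloor+1$. Let $\Lambda\ge1$ be the Lipschitz constant given by Lemma 4.6 for $r/2$, and put
$$R=2\sqrt M,\qquad\eta=\frac1{16nR\Lambda},\qquad L=\Lambda+\frac{6R(M+1)}\eta.$$
These numbers depend only on $r$ and $N$. We construct an $L$-Lipschitz mapping $G$ and a point $p$, and then take
$$Fx=\frac{G(Rx)}{RL},\qquad x^*=\frac pR.\tag{4.5}$$
Accordingly, we regard the method as calling $G$ at points $x^1,\dots,x^N$, with final output $R\hat x$.

*Step 1: The answers.* Choose mutually orthogonal copies $V_1,\dots,V_M$ of $V$ in $H$, and a unit vector $e$ orthogonal to all of them. Denote the copy of $v_j$ in $V_s$ by $v_{s,j}$. In each $V_s$, apply the rule of Lemma 4.6 to the orthogonal projections of all the calls, and denote its outputs by $u_s(x^i)$. Put
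$$u_0(x)=x,\qquad\chi_0(x)=\min\{1,(\|x\|-R)_+\}.$$

Period $s$ consists of the calls with $2^{s-1}\le i<2^s$. When it begins, the functions $\chi_0,\dots,\chi_{s-1}$ have been defined. Answer a call at $x$ in this period by
$$\sum_{l=0}^{s-1}\Big[\chi_l(x)\prod_{k<l}(1-\chi_k(x))\Big]u_l(x)+\Big[\prod_{k<s}(1-\chi_k(x))\Big]u_s(x).\tag{4.6}$$

At the end of the period, Lemma 4.6 and averaging give an index $j_s$ such that
$$\langle x^i-v_{s,j_s},u_s(x^i)\rangle\ge\frac1{2n}\tag{4.7}$$
for all but a fraction at most $r/2$ of its calls. Let $Z_s$ be the nonempty set of points called in this period that satisfy (4.7), and put
$$\chi_s(x)=\big(1-\operatorname{dist}(x,Z_s)/\eta\big)_+.$$

*Step 2: The problem.* After the method has given its output, put
$$p=\sum_{s=1}^Mv_{s,j_s}\pm\sqrt M\,e,$$
with the sign chosen so that $\|R\hat x-p\|\ge\sqrt M=R/2$. Note that $\|p\|\le R$.

By Kirszbraun's theorem, followed by projection onto the unit ball, each $u_s$ with $s\ge1$ extends to a $\Lambda$-Lipschitz mapping from $H$ into its unit ball. Define
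$$G_{M+1}(x)=x-p,\qquad G_s=\chi_su_s+(1-\chi_s)G_{s+1}\quad(s=M,\dots,0),\qquad G=G_0.$$
If $x\in Z_s$, then $\chi_s(x)=1$, and so (4.6) equals $G(x)$. Hence, for every $i$ in period $s$,
$$m(i)\le\frac r2(1+2+\dots+2^{s-1})\le ri.$$

*Step 3: The Lipschitz estimate.* On the ball $\|x\|\le R+1$, the mappings $u_0,\dots,u_M$ and $G_{M+1}$ are $\Lambda$-Lipschitz and bounded by $3R$. Each $\chi_s$ is $\eta^{-1}$-Lipschitz. Hence, on this ball,
$$\operatorname{Lip}(G_s)\le\max\{\Lambda,\operatorname{Lip}(G_{s+1})\}+6R/\eta.$$
For $\|x\|\ge R+1$ we have $G(x)=x$. Thus $G$ is $L$-Lipschitz on $H$.

*Step 4: The Minty estimate.* The vector $G(x)$ is a convex combination of $x-p$ and the vectors $u_s(x)$. If $u_0(x)$ has positive weight, then $\|x\|\ge\|p\|$, and so
$$\langle x-p,u_0(x)\rangle\ge\tfrac12\|x-p\|^2.$$
If $u_s(x)$ has positive weight for some $s\ge1$, then $\|x-p\|\le3R$, and $\|x-z\|<\eta$ for some $z\in Z_s$. Since $u_s(z)\in V_s$, inequality (4.7) gives $\langle z-p,u_s(z)\rangle\ge1/(2n)$. Hence
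$$\langle x-p,u_s(x)\rangle\ge\frac1{2n}-\eta-3R\Lambda\eta\ge\frac1{4n}\ge\frac{\|x-p\|^2}{36nR^2}.$$
It follows that $\langle x-p,G(x)\rangle\ge\|x-p\|^2/(36nR^2)$ for all $x\in H$.

The pair (4.5) therefore satisfies (4.1) with the constant $(36nR^2L)^{-1}$. Since $\log N\ge\log3>1$, this constant is at least $(\log N)^{-\kappa}$ for a sufficiently large $\kappa$ depending only on $r$. The construction uses at most $nM\le\kappa(\log N)^2$ dimensions. Finally, $\|\hat x-x^*\|\ge1/2$, and (4.1) gives $\|F\hat x\|\ge\mu/2$. □

**Remark 4.7.** Theorem 4.1 is sharp up to the value of $\kappa$. Suppose that $m(i)\le ri$ for all $i$. After $i$ calls, repeat the next call $\lfloor2ri/(1-2r)\rfloor+1$ times. The majority answer is then correct, so $N$ calls provide a number of exact values of order $\log N$. Under (4.1), each exact step $x\mapsto x-\mu Fx$ multiplies the distance to $x^*$ by at most $(1-\mu^2)^{1/2}$. Hence the conclusion of the theorem fails for $\kappa<1/2$ and large $N$.

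## 5. APPLICATIONS

We first compare the two theorems under the same normalization.

**Corollary 5.1.** *Let $r\in(0,1/2)$. Consider $1$-Lipschitz mappings $F:\ell^2\to\ell^2$ that have a zero $x^*$ with $\|x^*\|\le1$, and errors with $m(i)\le ri$ for all $i$. There are $c,M>0$, depending only on $r$, such that for all small $\varepsilon>0$:*

(i) *if $F$ is pseudo-monotone, then $M\varepsilon^{-4}$ calls suffice to find $x$ with $\|Fx\|\le\varepsilon$;*

(ii) *if it is only known that $\langle x-x^*,Fx\rangle\ge0$ for all $x$, then every deterministic method needs at least $\exp(\varepsilon^{-c})$ calls for this in the worst case.*

*Proof.* Take $h=\|\cdot\|^2$, so that $q=2$ and $g(x,\xi)=\|x+\xi/2\|^2$. Apply Theorem 3.1(i) with accuracy $\varepsilon/7$. By (3.3) and Lemma 3.2, the resulting point satisfies $\|x\|^2\le2$. Hence $\|Fx\|\le\frac{2\varepsilon}7(\sqrt3+\sqrt2)\le\varepsilon$, which proves (i). For (ii), Theorem 4.1 forces $(\log N)^{-\kappa}\le2\varepsilon$. □

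The lower bound also applies to the two operations used in [6], namely projection onto $K(x)$ and solution of the proximal subproblem.

**Corollary 5.2.** *Let $r,N,H$ and $\mu$ be as in Theorem 4.1, with $\kappa$ so large that $\mu\le1/3$. In each setting below, for every deterministic method with $N$ calls, there are a problem with a unique solution $x^*$, $\|x^*\|\le1$, and errors with $m(i)\le ri$ for all $i\le N$, such that $\|\hat x-x^*\|\ge1/2$.*

(i) *The problem is QEP$(0,K)$, where $K$ is single-valued, $2$-Lipschitz, quasi-nonexpansive and demiclosed. A correct call at $x$ returns $P_{K(x)}(x)$. Here also $\operatorname{dist}(\hat x,K(\hat x))\ge\mu^2/2$.*

(ii) *The problem is EP$(f,H)$, where $f$ satisfies A1, A2, (1.1) and $f(x,y)+f(y,x)\le\frac12\|x-y\|^2$. A correct call at $x$ returns the point $y$ with $f(y,v)+\langle v-y,y-x\rangle\ge0$ for all $v\in H$.*

*Proof.* Put $T=I-\mu F$. Calls to $T$ and to $F$ are equivalent, so we may take $F$ from Theorem 4.1. By (4.1) and $\|Fx\|\le\|x-x^*\|$,
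$$\|Tx-x^*\|^2\le(1-\mu^2)\|x-x^*\|^2,\qquad\|x-Tx\|\ge\mu^2\|x-x^*\|.$$
The second inequality shows that $x^k-Tx^k\to0$ implies $x^k\to x^*$. Thus $K(x)=\{Tx\}$ has all the properties in (i).

For (ii), the contraction principle shows that $T$ is bijective. The mapping $T^{-1}-I=\mu F\circ T^{-1}$ is $\frac12$-Lipschitz. Take $f(x,y)=\langle y-x,T^{-1}x-x\rangle$. The proximal subproblem at $x$ has the unique solution $Tx$, and
$$f(Tx,x^*)=-\mu\langle x-x^*,Fx\rangle+\mu^2\|Fx\|^2\le0.$$
This proves (1.1). □

The problems in (i) satisfy all the assumptions on $f$ and $K$ in [6]. So those assumptions cannot give a deterministic method a uniform polynomial residual bound when a positive fraction of the projections is wrong.

**Example 5.3.** Let $E=\ell^p$ or $L^p$, where $1<p<\infty$, and let $C\subset E$ be nonempty, closed and convex. Let $F:C\to E^*$ be pseudo-monotone and satisfy (3.1), and suppose that its variational inequality on $C$ has a solution. For instance, $F$ may be the derivative of a smooth pseudoconvex function that attains its minimum on $C$. Suppose also that $x\in K(x)\subset C$ for all $x$, as in [6, Example 4.1].

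Let each call fail independently with probability $r<1/2$, in which case it returns any value. By the strong law of large numbers, the hypothesis of Theorem 3.1(ii) holds almost surely. Hence, almost surely, Algorithm 2 converges strongly to a point $x^*\in K(x^*)$ with
$$\langle y-x^*,Fx^*\rangle\ge0,\qquad\forall y\in K(x^*).$$
The rate in (3.4) is $N^{-1/4}$ for $p\le2$ and $N^{-1/p^2}$ for $p\ge2$.
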